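# Binary Rank Determines the Optimal Rate of Distributed Primal-Dual Optimization with Lagged Dual Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-preserving algorithm DPP² of Ou, Wang, Liu and Lu belongs to a family of proximal primal-dual methods that take the dual step at the previous primal iterate. This lag cancels the penalty term of the augmented Lagrangian. We determine how fast the family can converge when the local objectives are smooth and nonconvex and their sum is strongly convex, with condition number $\kappa$. For every weight matrix $P$ on $N\ge5$ nodes, the best fixed preconditioner and the best stepsizes need $\Theta(\kappa^{r(P)})$ iterations per digit of accuracy. Here $r(P)$ is the least rank over $\mathbb F_2$ of $N-1$ pairwise $P$-orthogonal cuts. If no such cuts exist, there is no linear rate for large $\kappa$. The exponent is $N-1$ on a star and $\log_2N$ on a hypercube, and its minimum over all networks is $\lceil\log_2N\rceil$. The optimal tuning is resonant: for almost every admissible product of the two stepsizes, the exponent is $N$ instead.

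## I. Introduction

Primal-dual methods are a standard tool for solving

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x) \tag{1}$$

over a network in which node $i$ knows only $f_i$. When the $f_i$ are nonconvex, these methods usually rely on a quadratic penalty on disagreement. Such a penalty gives linear convergence under the Polyak-Łojasiewicz (P-Ł) condition [2].

Ou, Wang, Liu and Lu [1] derive a family of proximal primal-dual methods with an arbitrary positive definite preconditioner. Adding masks and decaying noise to one member gives their algorithm DPP². The dual step is evaluated at the old primal iterate, and its length equals the penalty parameter. By an identity of Alghunaim and Sayed [3, Lemma 3], such a step cancels the penalty, leaving a preconditioned alternating Arrow-Hurwicz iteration. As a result, the convergence theorems of [1] do not hold as stated (Remark 1). The later framework [4] evaluates the dual step at the new iterate and avoids this cancellation.

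Without a penalty, linear convergence is known when every $f_i$ is strongly convex, and divergence has been observed numerically for nonconvex $f_i$ [3]. For quadratics, the iteration resembles an oscillator with indefinite damping, whose stability depends on the damping averaged against each eigenmode [5]. These works give no global rate for nonconvex local objectives. We therefore ask: *if only the sum is strongly convex, what is the best rate that the family of [1] can reach on a given network?*

**Table I.** Comparison with related results.

| Reference | Effective penalty | Objectives | Result |
|---|---|---|---|
| [2] | yes | nonconvex $f_i$, P-Ł sum | linear rate |
| [3] | no | strongly convex $f_i$ | linear rate |
| [3] | no | nonconvex $f_i$, strongly convex sum | numerical divergence |
| **This paper** | no | nonconvex $f_i$, strongly convex sum | optimal rate $1-\Theta(\kappa^{-r(P)})$ |

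The contributions are as follows.

1) **A resonant design.** We construct a preconditioner that attains the rate $1-c\kappa^{-r(P)}$ globally, in every dimension, and tolerates decaying noise.

2) **A matching lower bound.** No fixed preconditioner and no stepsizes improve the exponent. For DPP² itself, the bound allows all three parameters to be tuned.

3) **The cost of generic tuning.** For almost every admissible product of the stepsizes, the exponent is exactly $N$.

Our lower bound plays slow quadratics against nonconvergent orbits, a strategy used for the heavy-ball method in [6]. Here the orbits lie on phase-locked tori. Our upper bound treats the recursion as an incremental gradient method with a low-discrepancy order, in the spirit of [7], and uses the Fourier argument of [8].

Section II formulates the problem, and Section III develops the design. Sections IV and V give the upper and lower bounds. Section VI contains examples, and Section VII concludes.

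**Notation.** Put $n=N-1$. Matrices of order $N$ act blockwise on stacked vectors. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z$. Positive constants $c,C$ may change from line to line. They may depend on the matrices $P,Q$ below, and on $\alpha\rho$ where that product is declared fixed. They do not otherwise depend on the stepsizes, nor on $\kappa$, $d$ or the objectives.

## II. Problem Formulation

### A. Distributed Optimization Problem

We normalize the smoothness constant to one and put $\nu=1/\kappa$.

**Assumption 1.** Each $\nabla f_i$ is 1-Lipschitz.

**Assumption 2.** The function $f/N$ is $\nu$-strongly convex, with minimizer $x^*$.

**Assumption 3.** The matrices $P,Q\in\mathbb R^{N\times N}$ are symmetric, with $P\succeq0$, $\operatorname{Null}(P)=\operatorname{span}\mathbf 1$ and $Q\succ0$.

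We call $(P,Q)$ a *design*. With $\mathbf g^k=(\nabla f_i(x_i^k))_i$, $\mathbf q^0=0$ and $\alpha,\rho>0$, the recursion is

$$\begin{aligned}\mathbf q^{k+1}&=\mathbf q^k+\rho P(\mathbf x^k+\mathbf w^k),\\ \mathbf x^{k+1}&=\mathbf x^k+\mathbf w^k-\alpha Q(\mathbf g^k+\mathbf q^{k+1})+\alpha(I-Q)\mathbf e^k,\end{aligned}\tag{2}$$

where $\mathbf w^k,\mathbf e^k$ are the privacy noises. DPP² is the case $Q=I-(\beta/\alpha)P$ [1, (20)–(21)]. Its masks do not affect the iterates.

**Remark 1.** Take $f_i\equiv0$, which satisfies all assumptions of [1]. Let $\alpha\rho QP\mathbf x^0=t\mathbf x^0$ with $t>0$. Then $\mathbb E\mathbf x^k=\xi_k\mathbf x^0$, where $\xi_{k+1}=(2-t)\xi_k-\xi_{k-1}$ and $\xi_{-1}=\xi_0=1$. This sequence oscillates without decay if $t<4$ and is unbounded otherwise. Consensus is never reached, contrary to [1, Theorems 1 and 2]. We therefore use Assumption 2 in place of the P-Ł condition.

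### B. Convergence Rate and Binary Rank

**Definition 1 (Rate gap).** For zero noise, let

$$\zeta=1-\sup\,\limsup_{k\to\infty}\|\mathbf x^k-\mathbf 1\otimes x^*\|^{1/k}.$$

The supremum is over all dimensions, initial points, and objectives satisfying Assumptions 1 and 2. Put $\zeta^*_\kappa(P,Q)=\sup_{\alpha,\rho}\zeta$.

A digit of accuracy costs order $1/\zeta$ iterations, and $\zeta\le0$ means that there is no linear rate. The design stays fixed as $\kappa$ grows.

**Definition 2 (Binary rank).** A *sign basis* is an invertible matrix $S=(s_{ij})$, $1\le i\le N$, $0\le j\le n$, with entries $\pm1$ and $s_{i0}=s_{1j}=1$. For $j\ge1$, write $s_{ij}=(-1)^{a_{ij}}$ with $a_i\in\{0,1\}^n$. Define

$$r(S)=\dim_{\mathbb F_2}\operatorname{span}\{a_1,\dots,a_N\},\qquad r(P)=\min\{r(S):S^{\mathsf T}PS\text{ is diagonal}\},$$

where $\min\emptyset=\infty$.

The nonconstant columns of $S$ describe cuts of the network. Since the $a_i$ are distinct, $r(S)\ge\lceil\log_2N\rceil$.

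## III. Algorithm Development

### A. Exponential Orbits

For $z\in\mathbb C\setminus\{1\}$, the sequences $\mathbf x^k=z^kv$, $\mathbf g^k=z^kg$ and $\mathbf q^k=z^k\rho Pv/(z-1)$ satisfy the noise-free recursion if

$$g+Z(z)v=0,\qquad Z(z)=(z-1)(\alpha Q)^{-1}+\frac{z}{z-1}\rho P. \tag{3}$$

Their nonzero initial dual variable causes no difficulty. Its blocks sum to zero, so adding $\langle q_i^0,x\rangle$ to $f_i$ preserves $f$ and produces the same primal orbit from $\mathbf q^0=0$.

Call a design *flat* if each real eigenvector of $QP$ has entries of equal modulus. The following elementary reduction disposes of the other designs.

**Lemma 1.** Suppose $QP$ has a real eigenvector $v$ whose entries differ in modulus. Then $\zeta_\kappa^*\le0$ for all $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $N$ and $\min|v_i|/\max|v_i|$.

*Proof.* See Appendix A.

### B. Modal Form

A flat design has simple spectrum, because an eigenspace of dimension at least two contains a nonzero vector with a zero entry. Its eigenvectors are $Q^{-1}$-orthogonal and can be scaled to form a sign basis $S$. Hence

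$$Q=\tfrac1NS\operatorname{diag}(\bar\gamma_j)S^{\mathsf T},\qquad S^{\mathsf T}PS=N\operatorname{diag}(\lambda_j), \tag{4}$$

where all $\bar\gamma_j>0$, $\lambda_0=0$, and $\lambda_j>0$ for $j\ge1$. Conversely, (4) defines a flat design whenever the eigenvalues $\bar\gamma_j\lambda_j$ of $QP$ are distinct. With $\gamma_j=\alpha\bar\gamma_j$ and $t_j=\rho\gamma_j\lambda_j$,

$$\tfrac1NS^{\mathsf T}Z(z)S=\operatorname{diag}\Big(\frac{(z-1)^2+t_jz}{\gamma_j(z-1)}\Big). \tag{5}$$

When $0<t_j<4$, mode $j$ oscillates freely at a frequency $\omega_j$ with $t_j=2-2\cos\omega_j$. Node $i$ sees the motion of node 1 with the phases shifted by $\pi a_i$. If the orbit $k\omega$ quickly approaches all these shifts, the nodes sample nearly the same points, and their gradients average to the gradient of $f/N$.

### C. Resonant Design

Let $N\ge5$, let $S^{\mathsf T}PS$ be diagonal, and put $r=r(S)\ge3$. Choose $A\in\mathbb Z^{n\times r}$ whose columns, modulo 2, form a basis of $\operatorname{span}\{a_i\}$. Set

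$$\vartheta=2\pi\big(2^{1/r},\dots,2^{(r-1)/r},\tfrac14\big),\qquad\omega=A\vartheta. \tag{6}$$

Define $Q$ by (4) with $\bar\gamma_0=1$ and $\bar\gamma_j=(2-2\cos\omega_j)/\lambda_j$, and take $\rho=1/\alpha$. Appendix D shows that this design is flat. Its phases fill a group of dimension only $r-1$, which still contains every shift $\pi a_i$.

### D. Distributed Implementation

In general $Q$ is dense. It can be applied by relaying messages, with at most as many rounds per iteration as the graph's diameter.

If $S$ is a Hadamard matrix, that is, $S^{\mathsf T}S=NI$, suitable weights let DPP² itself realize (6). Adding even integers to the first column of $A$ brings every $\omega_j$ arbitrarily close to $\pi/2$ in $\mathbb T$. Choose $\lambda_j$ near 3 with $\lambda_j(1-\lambda_j/9)=2-2\cos\omega_j$, and set

$$P=\tfrac1NS\operatorname{diag}(0,\lambda_1,\dots,\lambda_n)S^{\mathsf T},\qquad\beta=\alpha/9. \tag{7}$$

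This $P$ is close to $3(I-\mathbf 1\mathbf 1^{\mathsf T}/N)$, so it is the Laplacian of a complete graph with positive weights. Hadamard-diagonalizable Laplacians, and phase conditions similar to ours, also occur in quantum state transfer [9].

## IV. Convergence Analysis

For $\omega\in\mathbb T^p$, let $\Gamma$ be the closure of $\mathbb Z\omega$, with its Haar probability measure. We say that $\omega$ *equidistributes with exponent $m$* if, for all $k\ge1$ and all 1-Lipschitz $\psi:\mathbb T^p\to\mathbb R$,

$$\Big|\sum_{l<k}\psi(l\omega)-k\int_\Gamma\psi\Big|\le Ck^{1-1/m}. \tag{8}$$

**Lemma 2.** Let $m>1$. If $|\langle\ell,\omega\rangle|_{\mathbb T}\ge c\|\ell\|^{-m}$ for all nonzero $\ell\in\mathbb Z^p$, then $\Gamma=\mathbb T^p$ and (8) holds.

*Proof.* The case $m=p$ is due to Brown and Steinerberger [8]. Appendix B gives their argument for general $m$.

**Lemma 3.** Consider a flat design with $\alpha\rho$ fixed and $t_j=2-2\cos\omega_j\in(0,4)$ for $j\ge1$. Suppose $\omega$ equidistributes with exponent $m\ge1$ and $\pi a_i\in\Gamma$ for all $i$. Then, for $\alpha\le c\kappa^{-m}$ and $\theta=1-c\alpha/\kappa$,

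$$\|\mathbf x^k-\mathbf 1\otimes x^*\|\le C\sqrt\kappa\Big(\theta^kE_0+\sum_{l<k}\theta^{k-l}(\|\mathbf w^l\|+\|\mathbf e^l\|)\Big), \tag{9}$$

where $E_0=\|\mathbf x^0-\mathbf 1\otimes x^*\|+\alpha\|(\nabla f_i(x^*))_i\|$.

*Proof.* See Appendix C.

**Theorem 1.** Suppose Assumptions 1–3 hold and $N\ge5$. With the resonant design and $\alpha=c\kappa^{1-r}$, the bound (9) holds with $\theta=1-c'\kappa^{-r}$. In particular, $\zeta^*_\kappa\ge c'\kappa^{-r}$.

*Proof.* See Appendix D.

With the Laplace noise of [1], whose scale decays like $\delta^k$, (9) gives mean-square error $O(\theta_1^{2k})$ for every $\theta_1>\max\{\theta,\delta\}$.

## V. Lower Bounds

For a flat design, put $\gamma=\min_{0\le j\le n}\gamma_j$. Quadratic objectives show that a small $\gamma$ is slow.

**Lemma 4.** If $\kappa\ge C$ and $\zeta>0$, then $\zeta\le\gamma/\kappa$ and $\min\{t_j,4-t_j\}\ge c\gamma^2$ for $j\ge1$. The constants depend only on $N$.

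*Proof.* See Appendix E.

We may thus take $\omega_j\in(0,\pi)$. Call $\ell\in\mathbb Z^n$ *odd* if $\langle\ell,a_i\rangle$ is odd for some $i$. An odd vector splits the nodes into two classes by parity. If it is also nearly resonant, the objectives can lock the two classes onto separate orbits.

**Lemma 5.** If $\kappa\ge C$ and $\zeta>0$, then every odd $\ell$ with $\|\ell\|_\infty\le c\kappa$ satisfies

$$|\langle\ell,\omega\rangle|_{\mathbb T}>c\gamma.$$

If $S$ is a Hadamard matrix, the constants depend only on $N$.

*Proof.* See Appendix F.

**Theorem 2.** A flat design with sign basis $S$ has $\zeta_\kappa^*\le C\kappa^{-r(S)}$ for all $\kappa\ge C$. If $S$ is a Hadamard matrix, $C$ depends only on $N$.

**Corollary 1 (Optimal exponent).** Let $N\ge5$.

- If $r(P)<\infty$, every $Q$ has $\zeta^*_\kappa\le C\kappa^{-r(P)}$ for large $\kappa$, and some $Q$ has $\zeta^*_\kappa=\Theta(\kappa^{-r(P)})$.
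- If $r(P)=\infty$, every $Q$ has $\zeta^*_\kappa\le0$ for large $\kappa$.
- The minimum of $r(P)$ under Assumption 3 is $\lceil\log_2N\rceil$.

**Corollary 2 (DPP²).** Fix $P$, and let $\alpha,\beta,\rho$ depend arbitrarily on $\kappa$. For large $\kappa$, DPP² has $\zeta\le C\kappa^{-r(S)}$ if $P$ has simple spectrum and a Hadamard eigenbasis $S$, and $\zeta\le0$ otherwise. For every Hadamard sign basis of order $N\ge8$, the weights (7) attain this order.

*Proofs.* See Appendix G.

The next result shows what is lost when the frequencies are not tuned.

**Theorem 3.** Fix a flat design. For almost every $\sigma\in(0,4/\max_j\bar\gamma_j\lambda_j)$,

$$\sup_{\alpha\rho=\sigma}\zeta=\kappa^{-N+o(1)}\qquad(\kappa\to\infty).$$

*Proof.* See Appendix H.

**Remark 2.** Linearization does not detect these exponents. For quadratic $f_i$, the function averaged in Appendix C is a trigonometric polynomial in $\varphi_j$ and $\varphi_j\pm\varphi_l$. None of its nonconstant terms is resonant, so their partial sums are bounded. The proof then runs with $m=1$ and $\mathbb T^n$ in place of $\Gamma$. Every flat design therefore attains a gap of at least $c\kappa^{-2}$ on quadratics.

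## VI. Examples

*Star.* Let node 1 be the center, with edge weights $p_i>0$. Entry $(j,l)$ of $S^{\mathsf T}PS$ is $4\sum_{i\ge2}p_ia_{ij}a_{il}$. The $n$ cuts must therefore be disjoint nonempty sets of leaves, hence singletons. Thus $r(P)=N-1$.

*Hypercube.* The Sylvester matrix $((-1)^{\langle x,y\rangle})_{x,y\in\mathbb F_2^m}$ diagonalizes the Laplacian, so $r(P)=\log_2N$. On 16 nodes, the resonant design costs $\Theta(\kappa^4)$ iterations per digit at $\alpha\rho=1$. The same design costs $\kappa^{16+o(1)}$ at almost every other admissible product.

*Hadamard matrices of order $N\equiv4\pmod8$.* A standard computation gives $r(S)=N-2$. The vectors $a_2,\dots,a_N$ have even weight $N/2$, so their rank is at most $n-1$. Any two share $N/4$ ones, so their Gram matrix modulo 2 is $\mathbf 1\mathbf 1^{\mathsf T}+I$, of rank $n-1$.

**Table II.** Optimal exponent of $\kappa$ over all fixed weight matrices.

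| $N$ | 8 | 12 | 16 | 20 | 50 |
|---|---|---|---|---|---|
| DPP² | 3 | 10 | 4 | 18 | no rate |
| Arbitrary fixed $Q$ | 3 | 4 | 4 | 5 | 6 |

The last column uses the fact that Hadamard orders above 2 are multiples of 4. These are worst-case statements, so they do not conflict with the 50-node experiment in [1].

## VII. Conclusions

We have found the optimal dependence on $\kappa$ for the lagged primal-dual family behind DPP², on every network with at least five nodes. The exponent is a rank over $\mathbb F_2$. It grows at least logarithmically with $N$ and is attained by exact tuning, so restoring the penalty is the practical remedy. For a prescribed flat design with both stepsizes tuned, our results only place the exponent between $r(S)$ and $N$. They also leave open dimensions $d<2r(S)$ and general designs that vary with $\kappa$.

## Appendix

### A. Proof of Lemma 1

Write $\alpha\rho QPv=tv$, where $t>0$. If $t>4$, then

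$$v^{\mathsf T}(\nu I+Z(-1))v=\nu\|v\|^2+\tfrac{t-4}2v^{\mathsf T}(\alpha Q)^{-1}v>0.$$

The symmetric matrix $\nu I+Z(z)$ is negative definite as $z\to-\infty$, so it is singular at some $z<-1$. By (3), the objectives $f_i=\nu x^2/2$ have an unbounded orbit.

If $t\le4$, then $Z(z)v=0$ for some $|z|=1$. Scale $v$ so that $\max|v_i|=1$, and put $b=1-\min|v_i|$. A gap of length at least $b/N$ separates the moduli $|v_i|$ into a lower class $V$ and an upper class $V'$. Take a smooth radial function $\chi$ on $\mathbb C$ that rises from 0 to 1 in the middle third of this gap. With $F=N\nu|x|^2/2$, set

$$f_i=\chi F/|V|\quad(i\in V),\qquad f_i=(1-\chi)F/|V'|\quad(i\in V').$$

The sum is $F$, and the Hessians are $O(N^3\nu/b^2)$. Each $f_i$ vanishes near the circle of radius $|v_i|$. Hence $z^kv$ is a nonconvergent orbit. ∎

### B. Proof of Lemma 2

Kronecker's theorem gives $\Gamma=\mathbb T^p$. Convolving $\psi$ with a product of Jackson kernels gives a trigonometric polynomial of degree at most $K$ in each variable. It has the same mean, lies within $C/K$ of $\psi$, and has Fourier coefficients bounded by $|\hat\psi(\ell)|$.

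We have $\sum\|\ell\|^2|\hat\psi(\ell)|^2\le1$. Summing geometric series and applying Cauchy-Schwarz bounds the left side of (8) by

$$\frac{Ck}K+C\Big(\sum_{0<\|\ell\|_\infty\le K}\|\ell\|^{-2}|\langle\ell,\omega\rangle|_{\mathbb T}^{-2}\Big)^{1/2}.$$

The points $\langle\ell,\omega\rangle$ with $\|\ell\|_\infty<2^{s+1}$, which include 0, are $c2^{-sm}$-separated in $\mathbb T$. The shell $2^s\le\|\ell\|_\infty<2^{s+1}$ therefore contributes at most $C2^{2s(m-1)}$ to the sum. The total bound is $C(k/K+K^{m-1})$. Take $K=\lceil k^{1/m}\rceil$. ∎

### C. Proof of Lemma 3

(i) *Normal form.* Translate so that $x^*=0$ and $f(0)=0$. Subtract $\langle\nabla f_i(0),x\rangle$ from $f_i$, and add $\nabla f_i(0)$ to $q_i$. This preserves $f$, the primal iterates and $\sum_iq_i=0$, and it makes $\nabla f_i(0)=0$.

Put $\hat x=S^{-1}\mathbf x$, $\hat g=S^{\mathsf T}\mathbf g/N$ and $\hat q=S^{\mathsf T}\mathbf q/N$, so that $\hat q_0=0$. Without noise, (2) and (4) give

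$$\hat q_j^{k+1}=\hat q_j^k+\rho\lambda_j\hat x_j^k,\qquad\hat x_j^{k+1}=\hat x_j^k-\gamma_j(\hat g_j^k+\hat q_j^{k+1}).$$

Define $u_0=\hat x_0\in\mathbb R^d$ and, for $j\ge1$,

$$u_j=\hat x_j+\mathrm i\,\frac{\gamma_j\hat q_j+t_j\hat x_j/2}{\sin\omega_j}\in\mathbb C^d.$$

Substituting $\cos\omega_j=1-t_j/2$ and $\sin^2\omega_j=t_j-t_j^2/4$ yields

$$u_0^{k+1}=u_0^k-\gamma_0\hat g_0^k,\qquad u_j^{k+1}=e^{\mathrm i\omega_j}\big(u_j^k-\gamma_j(1-\mathrm i\tan\tfrac{\omega_j}2)\hat g_j^k\big).$$

For $\varphi\in\mathbb T^n$, let $R_\varphi$ fix $u_0$ and multiply $u_j$ by $e^{\mathrm i\varphi_j}$. Let $X(u)=u_0+\sum_{j\ge1}\operatorname{Re}u_j$, so that $x_i=X(R_{\pi a_i}u)$. The function

$$\Psi(u)=\frac1N\sum_if_i(X(R_{\pi a_i}u))$$

is $N$-smooth for the real inner product, with $\nabla\Psi=\hat g$ and $\nabla\Psi(0)=0$. The recursion becomes

$$u^{k+1}=R_\omega\big(u^k-\alpha B\nabla\Psi(u^k)\big), \tag{10}$$

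where $B=\operatorname{diag}(\bar\gamma_0,\bar\gamma_j(1-\mathrm i\tan\frac{\omega_j}2))$. The operator $B$ commutes with $R_\varphi$ and satisfies $\|B\|\le C$ and $\langle u,Bu\rangle\ge c\|u\|^2$.

(ii) *The averaged objective.* Put $\Psi_\varphi=\Psi\circ R_\varphi$ and $\Phi=\int_\Gamma\Psi_\varphi\,d\varphi$. Since $\pi a_i\in\Gamma$, translation invariance gives

$$\Phi(u)=\frac1N\int_\Gamma f(X(R_\varphi u))\,d\varphi.$$

The $t_j$ are distinct and lie in $(0,4)$. Hence the characters $\varphi_j$, $2\varphi_j$ and $\varphi_j\pm\varphi_l$ for $j\ne l$ are nontrivial on $\Gamma$, and

$$\int_\Gamma\|X(R_\varphi u)\|^2d\varphi=\|u_0\|^2+\tfrac12\sum_{j\ge1}\|u_j\|^2.$$

Thus $\Phi$ is $\nu/2$-strongly convex, $N$-smooth and $R_\omega$-invariant, with minimum $\Phi(0)=0$.

(iii) *Descent over one window.* Fix a small constant $\varepsilon>0$. Put $W=\lceil(\kappa/\varepsilon)^m\rceil$ and suppose $\alpha W\le\varepsilon$. Let $D=\|\nabla\Phi(u^0)\|$. Strong convexity gives $\|u^0\|\le2\kappa D$ and $D^2\ge\Phi(u^0)/\kappa$.

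The map $\varphi\mapsto\nabla\Psi_\varphi(u^0)$ is $2N\|u^0\|$-Lipschitz. Applying (8) to its inner products with unit vectors gives, for $k\le W$,

$$\Big\|\sum_{l<k}\nabla\Psi_{l\omega}(u^0)-k\nabla\Phi(u^0)\Big\|\le C\kappa W^{1-1/m}D\le C\varepsilon WD. \tag{11}$$

By (10), $\tilde u^k=R_{-k\omega}u^k$ satisfies $\tilde u^{k+1}=\tilde u^k-\alpha B\nabla\Psi_{k\omega}(\tilde u^k)$. Let $\Delta=\max_{k\le W}\|\tilde u^k-u^0\|$. Summing and using (11) gives $\Delta\le C\alpha W(D+\Delta)$, so $\Delta\le C\varepsilon D$. Consequently,

$$\tilde u^W=u^0-\alpha WB(\nabla\Phi(u^0)+\xi),\qquad\|\xi\|\le C\varepsilon D.$$

For small $\varepsilon$, smoothness and invariance give

$$\Phi(u^W)=\Phi(\tilde u^W)\le\Phi(u^0)-c\alpha WD^2\le(1-c\alpha W/\kappa)\Phi(u^0).$$

Since (10) is autonomous, $\sqrt\Phi$ contracts by $\theta^W$ over every window, after decreasing $c$.

(iv) *Noise.* Noise adds to (10) a term of norm at most $C(\|\mathbf w^k\|+\|\mathbf e^k\|)$. The map (10) fixes 0 and is $(1+C\alpha)$-Lipschitz. For small $\varepsilon$, we have $(1+C\alpha)^W\le2$ and $\theta^W\ge1/2$. Also, $\sqrt\Phi$ is $C$-Lipschitz, because $\|\nabla\Phi\|^2\le2N\Phi$.

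Each window therefore adds at most $C$ times its total noise to $\sqrt\Phi$. Iterating, and using $\|u\|^2/(4\kappa)\le\Phi(u)\le N\|u\|^2/2$ and $\|u^0\|\le CE_0$, proves (9). ∎

### D. Proof of Theorem 1

Write $a_i\equiv Ab_i\pmod2$ with $b_i\in\{0,1\}^r$. The columns of $S$ are distinct, so the rows $A_j$ are nonzero and distinct modulo 2. An integer vector $\ell$ satisfies $\langle\ell,\vartheta\rangle\in2\pi\mathbb Z$ only if $\ell\in\{0\}^{r-1}\times4\mathbb Z$. This excludes $2A_j$, and $A_j\pm A_l$ for $j\ne l$. Hence the $t_j$ are distinct and lie in $(0,4)$, and the design is flat.

The closure of $\mathbb Z\vartheta$ is $\Gamma_0=\mathbb T^{r-1}\times\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, which contains every $\pi b_i$. Thus $\Gamma=A\Gamma_0$ contains every $\pi a_i$.

Let $\vartheta'$ consist of the first $r-1$ entries of $\vartheta$. For nonzero $\ell\in\mathbb Z^{r-1}$, let $\ell_0$ be the integer nearest to $\sum_s\ell_s2^{s/r}$. Their difference is a nonzero algebraic integer, so its field norm has modulus at least 1. Its other $r-1$ conjugates are $O(\|\ell\|)$. Therefore

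$$|\langle\ell,\vartheta'\rangle|_{\mathbb T}\ge c\|\ell\|^{1-r},$$

and Lemma 2 applies to $4\vartheta'$ with $m=r-1\ge2$.

Split the sum in (8) by the residue $s$ of $l$ modulo 4. Apply Lemma 2 to the four functions $\phi\mapsto\psi(A(\phi+s\vartheta',s\pi/2))$. Their integrals average to $\int_\Gamma\psi$, and the unequal class sizes contribute $O(1)$. Hence $\omega$ equidistributes with exponent $r-1$, and Lemma 3 completes the proof. ∎

### E. Proof of Lemma 4

Fix $j$, and take $f_i=H_i|x|^2/2$ on $\mathbb C$ with $H_i=hNs_{ij}(S^{-1})_{ji}$. The mean of the $H_i$ is $h$. There are finitely many sign bases, so the assumptions hold for $\nu\le h\le h_0$, where $h_0>0$ depends only on $N$.

If $v$ is column $j$ of $S$, the gradient vector $g$ satisfies $S^{\mathsf T}g/N=he_j$. By (3) and (5), every root $z\ne1$ of

$$p(z)=(z-1)^2+t_jz+\gamma_jh(z-1)$$

gives an orbit, so $|z|\le1-\zeta$.

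Take $h=\nu$. For $j=0$, one root is $1-\gamma_0\nu$. For $j\ge1$, neither root is 1 and their product is $1-\gamma_j\nu$. In both cases $\zeta\le\gamma_j\nu$.

Next take $h=h_0$ and $j\ge1$. Both roots lie in the open unit disk, so $p(-1)=4-t_j-2\gamma_jh_0>0$. Hence $\gamma\le C$ and $4-t_j\ge c\gamma^2$.

Finally, take $H_i=\nu+(s_{ij}-\bar s)/4$, where $\bar s$ is the mean of column $j$. For $\kappa\ge4N$, the assumptions hold, and $H_i\le-1/(4N)$ whenever $s_{ij}=-1$. For $v=S(e_0-e_j)$ and real $z>1$, (5) gives

$$\tfrac1Nv^{\mathsf T}\big(\operatorname{diag}(H_i)+Z(z)\big)v\le-\frac1{N^2}+\frac{2(z-1)}\gamma+\frac{t_jz}{\gamma(z-1)}.$$

If $t_j<c\gamma^2$, this is negative at $z=1+\gamma/(4N^2)$. The matrix is positive definite for large $z$, so it is singular at some $z>1$. This gives an unbounded orbit, contradicting $\zeta>0$. ∎

### F. Proof of Lemma 5

Suppose $\ell$ is odd, $L=\|\ell\|_\infty\le c\kappa$ and $|\langle\ell,\omega\rangle|_{\mathbb T}\le c\gamma$. Let $J$ be the support of $\ell$. We construct a nonconvergent orbit in $\mathbb C^J$.

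For $z=e^{\mathrm i\phi}$ with $0<\phi<\pi$, put $t=2-2\cos\phi$. By (5), equation (3) reads $\hat g_l=h_l(t)\hat v_l$ for all $l$, where $\hat v=S^{-1}v$, $\hat g=S^{\mathsf T}g/N$ and

$$h_l(t)=\frac{t-t_l}{2\gamma_l}\Big(1-\mathrm i\sqrt{\frac{4-t}t}\Big). \tag{12}$$

(i) *Locking the frequencies.* Fix small constants $\varepsilon\le1/3$ and $\eta$, to be chosen in (ii) and (iii). Put $m_j=\min\{t_j,4-t_j\}$ and $I_j=[t_j-\varepsilon m_j,t_j+\varepsilon m_j]$. On $I_j$ we have $t(4-t)\ge4m_j/3$, so

$$\frac{d}{dt}\operatorname{Im}h_j=-\frac1{2\gamma_j}\sqrt{\frac{4-t}t}\Big(1-\frac{2(t-t_j)}{t(4-t)}\Big)<0.$$

For $\tau$ near 0, we can therefore define $t_j'\in I_j$ continuously by

$$\operatorname{Im}h_j(t_j')=\tau\ell_j,\qquad j\in J. \tag{13}$$

Let $\omega_j'$ be the corresponding frequency, and abbreviate $h_j=h_j(t_j')$. All the terms $\ell_j(\omega_j'-\omega_j)$ have the sign of $-\tau$. The derivative $d\phi/dt=(t(4-t))^{-1/2}$ varies by a factor of at most 2 on $I_j$. Hence

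$$|\omega_j'-\omega_j|\ge\frac{|t_j'-t_j|}{2\sqrt{t_j'(4-t_j')}}=\frac{\gamma_j|h_j|^2}{4|\tau\ell_j|}. \tag{14}$$

Move $\tau$ from 0 in either direction until, for the first time, some $t_j'$ reaches an endpoint of $I_j$ or some $|h_j|$ reaches $\eta/L$. Up to that time, (13) gives

$$\max_{j\in J}|h_j|\le\eta/L,\qquad|\tau|\le\eta/L^2. \tag{15}$$

In the first case, (14) and Lemma 4 give $|\omega_j'-\omega_j|\ge c\varepsilon\sqrt{m_j}\ge c\varepsilon\gamma$. In the second, (14) and (15) give $|\ell_j||\omega_j'-\omega_j|\ge\eta\gamma/4$. Thus $\langle\ell,\omega'\rangle$ moves by at least a fixed multiple of $\gamma$ in each direction. If the constant in our supposition is small enough, some $\tau$ satisfies (13), (15) and

$$\langle\ell,\omega'\rangle\in2\pi\mathbb Z. \tag{16}$$

(ii) *The orbit.* If $S$ is Hadamard, put $b=(1,\dots,1)$. Otherwise put $b=(N,0,\dots,0)$. In complex coordinate $j$, prescribe the frequency $\omega_j'$ and the gradient amplitudes $g_i=b_is_{ij}h_j$.

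In the Hadamard case $\hat g=h_je_j$, so $\hat v=e_j$ solves (3). In the other case, $\hat g_l=h_j$ for every $l$, and (12) gives the real solution

$$\hat v_j=1,\qquad\hat v_l=\frac{\gamma_l(t_j'-t_j)}{\gamma_j(t_j'-t_l)}\quad(l\ne j).$$

The ratios $\gamma_l/\gamma_j$ and $t_l/t_j\ne1$ depend only on the design. We may therefore choose $\varepsilon$ so that $\sum_{l\ne j}|\hat v_l|\le1/2$. In the Hadamard case, take $\varepsilon=1/3$.

In both cases $v_i=s_{ij}\mu_{ij}$ with $\mu_{ij}\in[1/2,3/2]$, and $\mu_{ij}=\mu_{1j}$ whenever $b_i\ne0$. Divide $v$ and $g$ by $\sqrt{\mu_{1j}}$. Coordinate $j$ of node $i$ then follows

$$x_{ij}^k=s_{ij}R_{ij}e^{\mathrm ik\omega_j'},\qquad R_{ij}=\mu_{ij}/\sqrt{\mu_{1j}}\in[1/3,3].$$

In polar coordinates $(R_j,\varphi_j)$, the prescribed gradient along this orbit is

$$\frac{\partial f_i}{\partial R_j}=\frac{b_i\operatorname{Re}h_j}{\sqrt{\mu_{1j}}},\qquad\frac{\partial f_i}{\partial\varphi_j}=b_i\operatorname{Im}h_j=b_i\tau\ell_j. \tag{17}$$

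(iii) *The objectives.* Define

$$y_i(x)=\Big(\big(L(R_j-R_{ij})\big)_{j\in J},\ \langle\ell,\varphi-\pi a_i\rangle\Big),$$

$$p_i=\Big(\Big(\frac{b_i\operatorname{Re}h_j/\sqrt{\mu_{1j}}-\nu R_{ij}}L\Big)_{j\in J},\ b_i\tau\Big),$$

with the last entry of $y_i$ reduced to $(-\pi,\pi]$. Fix a smooth cutoff $\chi$ that equals 1 near 0 and is supported in $\|y\|_\infty\le1/6$. Put $\psi_i=\chi(y_i)\langle p_i,y_i\rangle$, extended by zero.

On its support, $R_j\ge1/6$, and the first and second derivatives of $y_i$ are $O(L)$. Thus $\psi_i$ is smooth and, by (15),

$$\|\nabla^2\psi_i\|\le CL^2\|p_i\|\le C(\eta+\nu L),$$

where $C$ depends only on $N$. By (16), $y_i$ vanishes along the orbit of node $i$. Hence $\nu\|x\|^2/2+\psi_i$ satisfies (17) there.

Split the nodes by the parity of $\langle\ell,a_i\rangle$. Both classes are nonempty, since $a_1=0$ and $\ell$ is odd. If $i$ lies in class $V$ and $V'$ is the other class, set

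$$f_i=\frac\nu2\|x\|^2+\psi_i-\frac1{|V|}\sum_{l\in V'}\psi_l.$$

For $l\in V'$, the last entry of $y_l$ equals $\pi$ along the orbit of node $i$, so $\psi_l$ vanishes near that orbit. Thus (17) still holds.

The sum of the $f_i$ is $N\nu\|x\|^2/2$, and each $f_i$ is 1-smooth when $\eta$ and $\nu L$ are small. The orbit stays away from $x^*=0$, contradicting $\zeta>0$. ∎

### G. Proofs of Theorem 2 and Corollaries 1 and 2

*Theorem 2.* Assume $\zeta>0$, and put $r=r(S)$. Choose a set $J$ of $r$ columns of $(a_{ij})$ that are independent over $\mathbb F_2$. Let $K=\lfloor c\kappa\rfloor$, with $c$ from Lemma 5.

The $(K+1)^r$ numbers $\langle\ell,\omega\rangle$ with $\ell\in\{0,\dots,K\}^J$ lie in $[0,r\pi K]$. Two of them differ by at most $r\pi K^{1-r}$. Subtract the two vectors and divide by the greatest common divisor of the entries. The resulting $\ell$ is nonzero modulo 2 and supported in $J$, so it is odd. It satisfies $\|\ell\|_\infty\le K$ and $|\langle\ell,\omega\rangle|\le r\pi K^{1-r}$.

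Lemma 5 gives $\gamma\le C\kappa^{1-r}$, and Lemma 4 gives $\zeta\le C\kappa^{-r}$. All instances used have dimension at most $2r$.

*Corollary 1.* The first two claims follow from Lemma 1, (4), and Theorems 1 and 2. For the third, put $m=\lceil\log_2N\rceil$. Take $N$ rows of the Sylvester matrix of order $2^m$, including the all-ones row. They are independent over $\mathbb R$, so the all-ones column extends to $N$ independent columns. This gives a sign basis with $r(S)\le m$. Now take $P=S^{-\mathsf T}\operatorname{diag}(0,1,\dots,1)S^{-1}$.

*Corollary 2.* Every eigenvector of $P$ is an eigenvector of $QP$, whatever $\beta/\alpha$ is. If one has entries of unequal modulus, Lemma 1 applies uniformly in the parameters. Otherwise $P$ has simple spectrum and a Hadamard eigenbasis $S$.

In that case, if $QP$ has a repeated eigenvalue, it has an eigenvector with a zero entry, and Lemma 1 again applies uniformly. If not, Theorem 2 applies with constants depending only on $N$. Attainment follows from (7) and Theorem 1. ∎

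### H. Proof of Theorem 3

We use the following case of the theorem of Kleinbock and Margulis [10]. Let $\omega(\sigma)\in\mathbb R^n$ be analytic on an interval, with $1,\omega_1,\dots,\omega_n$ linearly independent over $\mathbb R$. Then, for almost every $\sigma$ and every $\varepsilon>0$, there is $c>0$ such that

$$|\langle\ell,\omega(\sigma)\rangle|_{\mathbb T}\ge c\|\ell\|^{-n-\varepsilon}\qquad(\ell\in\mathbb Z^n\setminus\{0\}). \tag{18}$$

Here $\omega_j=2\arcsin(b_j\sqrt\sigma)$ with distinct $b_j=\sqrt{\bar\gamma_j\lambda_j}/2$. All odd Taylor coefficients of $\arcsin$ are nonzero, so a Vandermonde determinant gives the required independence. Fix $\sigma$ satisfying (18), and let constants depend on $\varepsilon$.

Lemmas 2 and 3, with $m=n+\varepsilon$, give stepsizes with $\zeta\ge c\kappa^{-N-\varepsilon}$.

Conversely, for $K\ge1$ consider the unimodular lattice

$$\Big\{\Big(\ell/K,\ K^n\big(\langle\ell,\omega\rangle/2\pi-\ell_0\big)\Big):\ell\in\mathbb Z^n,\ \ell_0\in\mathbb Z\Big\}.$$

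By (18), its nonzero vectors have length at least $cK^{-\varepsilon}$. Minkowski's second theorem bounds its last successive minimum by $CK^{n\varepsilon}$, so it has a basis of vectors of length $O(K^{n\varepsilon})$.

The vectors $\ell$ that are not odd form a proper subgroup of $\mathbb Z^n$. Some basis vector therefore has an odd $\ell$, with

$$\|\ell\|\le CK^{1+n\varepsilon},\qquad|\langle\ell,\omega\rangle|_{\mathbb T}\le CK^{-n+n\varepsilon}.$$

Take $K=c\kappa^{1/(1+n\varepsilon)}$ with $c$ small. Lemmas 4 and 5 give $\zeta\le C\kappa^{-N+O(\varepsilon)}$ for every $\alpha$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
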